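# Maximizing General Set Functions in Polynomial Time: Half of the Submodular Part at a Logarithmic Price for the Cut

Claude

*Autonomous unpublished manuscript*

**Abstract:** Byrnes showed that every set function $\theta:2^V\to\mathbb R$ is, after rescaling, the difference $f-\delta$ of a submodular function and the cut function of a graph $G$. He maximized this difference by a branch and bound method that may take exponential time. We give a randomized polynomial-time algorithm for the same problem. With $n=|V|$, its output $Z$ satisfies $\mathbb E\,\theta(Z)\ge \frac12 f(O)+\frac14(f(\emptyset)+f(V))-\mathrm O(\log n)\,\delta(O)$ for every $O\subset V$. Nothing is assumed about the sign or monotonicity of $f$, or about the structure of $G$. The coefficient $\frac12$ is best possible and is attained exactly. When $G$ is a forest or a complete graph, the logarithm is replaced by an absolute constant.

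## §1. Introduction

Objectives in influence maximization, sensing and feature selection are often submodular apart from some complementarities between elements. Byrnes [5] proposed recording these complementarities in a graph. He proved that a positive multiple of any set function $\theta$ equals $f-\delta$, with $f$ submodular and $\delta$ a cut function. His algorithm BB then finds a global maximizer by solving up to $2^n-n$ submodular subproblems. Its approximation guarantees apply to those subproblems, and give no advance bound on the value of $\theta$ reached in polynomial time.

In this paper we supply such a bound. From $G$ and a value oracle for $f$, we compute in polynomial time a random set $Z$ with
$$\mathbb E\,\theta(Z)\ \ge\ \tfrac12 f(O)+\tfrac14\big(f(\emptyset)+f(V)\big)-\beta\,\delta(O)\qquad\text{for every }O\subset V,\tag{1}$$
where $\beta=\mathrm O(\log n)$. When $G$ has no edges, (1) is the optimal guarantee of Buchbinder, Feldman, Naor and Schwartz [4] for submodular functions. Thus their guarantee extends to all set functions, at a price that depends only on the edges leaving $O$. We know of no earlier polynomial-time bound for this problem with a constant coefficient on $f$ and a polylogarithmic one on $\delta$. Related work is compared in §6.

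Most of the effort goes into trees. We round a fractional solution in a way that also produces an affine upper bound on $f$, valid in expectation (§3). Gradient ascent on these bounds gives (1) with constant $\beta$ (§4). Räcke's tree decompositions [17] then handle arbitrary graphs (§5).

## §2. Background

Let $G=(V,E)$ have $n\ge2$ vertices and weights $w_e\ge0$; the setting of [5] is $w\equiv1$. Write $\partial S$ for the set of edges with exactly one end in $S$, so that $\delta(S)=w(\partial S)$. For any vector $u$ we put $u(I)=\sum_{i\in I}u_i$. The symbol $\subset$ allows equality.

We write $f(I\mid C)=f(I\cup C)-f(C)$. Submodularity says that this quantity does not increase as $C$ grows within $V\setminus I$. Oracle calls, arithmetic operations and uniform draws from $[0,1]$ have unit cost.

Adding a constant to $f$ shifts both sides of (1) equally. In all proofs we therefore assume that $f$ is *centered*, meaning
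$$f(\emptyset)+f(V)=0 .$$

Two elementary remarks explain the form of (1). First, it is easy to reduce the number of *exactly* solved subproblems. If $|\theta|<M$, then $\theta(S)-2M(|S|-2j)(|S|-2j-1)$ is submodular and is maximized at a set of size $2j$ or $2j+1$. So $\lfloor n/2\rfloor+1$ subproblems suffice, but they inherit the full difficulty of $\theta$.

Second, some term in $\delta(O)$ is unavoidable. The indicator function of one hidden set has a decomposition with $G=K_n$, and finding its only positive value takes exponentially many queries.

We use three tools. The first says that, on a tree, a submodular function is modular up to one error term for each cut edge.

**Fact 1:** Let $Q$ be the vertex set of a tree, and let $g:2^Q\to\mathbb R$ be submodular with $g(\emptyset)=0$. Order $Q$, and let $\gamma_v$ be the marginal value of $v$ given its predecessors. For an edge $e$ with sides $Q_e^-$ and $Q_e^+$, put $\nu_e=g(Q_e^-)+g(Q_e^+)-g(Q)\ge0$. Then $\gamma(I)=g(I)$ for every prefix $I$, and
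$$\gamma(I)\le g(I)\le\gamma(I)+\nu(\partial I)\qquad\text{for every } I\subset Q.$$

Proof: The equality is a telescoping sum, and the first inequality follows from submodularity, as in Edmonds' greedy algorithm [6]. Hence $k=g-\gamma$ is non-negative and submodular, with $k(\emptyset)=k(Q)=0$. In particular, $k(I\cup I')$ and $k(I\cap I')$ are both at most $k(I)+k(I')$.

Now $I$ is the union of its connected components. Each component is the intersection of one side of each of its boundary edges, and every edge of $\partial I$ is used exactly once in this description. Either side of $e$ has $k$-value at most $k(Q_e^-)+k(Q_e^+)=\nu_e$. □

The second tool is the double greedy step of [4]. Given $X\subset Y$ and $C\subset Y\setminus X$, let $a=f(C\mid X)$ and $b=-f(C\mid Y\setminus C)$, so that $a+b\ge0$. A *greedy step on $C$* adds $C$ to $X$ if $b\le0$, and deletes $C$ from $Y$ if $a\le0<b$. Otherwise it adds with probability $a/(a+b)$ and deletes with the remaining probability. We repeat the analysis of [4] to show that it needs no sign condition.

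**Fact 2:** Let $\kappa$ be the expected increase of $f(X)+f(Y)$ in a greedy step on $C$.

i) We have $\kappa\ge\frac12\max(a,b)\ge0$.

ii) Suppose $X\subset H\subset Y$, and $H$ either contains $C$ or is disjoint from it. If the same addition or deletion is applied to $H$, then $f(H)$ decreases by at most $\kappa/2$ in expectation.

iii) Greedy steps on the successive elements of $Y\setminus X$ end at a set $S$ with $\mathbb E f(S)\ge\frac12f(O)+\frac14(f(X)+f(Y))$ whenever $X\subset O\subset Y$.

Proof: Deleting $C$ from $H\supset C$ costs at most $a$, and adding it to a disjoint $H$ costs at most $b$. In the two deterministic cases, $\kappa=\max(a,b)$ and $f(H)$ does not decrease. In the random case, $\kappa=(a^2+b^2)/(a+b)$ and the expected decrease is at most $ab/(a+b)$. This proves i) and ii). Summing ii), starting from $H=O$, gives $f(O)-\mathbb Ef(S)\le\frac12(2\,\mathbb Ef(S)-f(X)-f(Y))$, which is iii). □

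The third tool is online gradient ascent.

**Fact 3:** Let $u_1,\dots,u_J$ be concave functions on $[0,1]^d$, possibly chosen adaptively, and let $\xi_1\in[0,1]^d$. Obtain $\xi_{i+1}$ by adding $s_i/(\Gamma\sqrt J)$ to $\xi_i$ and clipping to $[0,1]^d$, where $s_i$ is a supergradient of $u_i$ at $\xi_i$ with $\|s_i\|_\infty\le\Gamma$. Then, for every $\xi\in[0,1]^d$,
$$\frac1J\sum_{i}\big(u_i(\xi)-u_i(\xi_i)\big)\le \frac{d\,\Gamma}{\sqrt J}.$$

Proof: This is the fixed-step form of Zinkevich's bound [21]. With $\eta=1/(\Gamma\sqrt J)$, sum the inequalities $\|\xi_{i+1}-\xi\|^2\le\|\xi_i-\xi\|^2-2\eta\,(u_i(\xi)-u_i(\xi_i))+\eta^2d\,\Gamma^2$. □

## §3. A Rounding and Bounding Procedure for Trees

Throughout §3 and §4, $G$ is a rooted tree. Set $K=408$. The following procedure rounds a fractional set $z$ with fractional boundary $x$.

**Alg. RT**

Input: Vectors $z\in[0,1]^V$ and $x\in[0,1]^E$ with $x_{uv}\ge|z_u-z_v|$ for every edge $uv$.

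Output: A random set $S\subset V$.

Initialization: Put $p_v=\frac14+\frac12z_v$. Let $h(v)$ be the $x$-length of the path from the root to $v$.

Procedure:

1) Draw $\sigma$ uniformly from $[0,1)$. Delete every edge whose ends have different values of $\lfloor Kh(\cdot)+\sigma\rfloor$. Call the components *regions*, and fix an order on them. *(Layering)*

2) Delete each remaining edge $e$ independently with probability $Kx_e$. Call the components *cells*. *(Splitting)*

3) For each cell $Q$, draw independent uniform numbers $\omega_Q,\tau_Q\in[0,1]$. Put $L_Q=\{v\in Q: p_v>\omega_Q\}$ and output $S=\bigcup_Q L_Q$. *(Rounding)*

Let $P_v$ be the set of edges on the path from $v$ to the top vertex of its region. Step 1 ensures that
$$x(P_v)<1/K.\tag{2}$$
In particular, the probabilities in step 2 are less than 1. The *times* $\tau_Q$ do not affect $S$; they are used only to build the upper bound.

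**Prop. 4:** $\mathbb E\,\delta(S)\le 817\sum_e w_ex_e$.

Proof: An edge $e=uv$ is deleted in each of steps 1 and 2 with probability at most $Kx_e$. If it survives, step 3 cuts it with probability $|p_u-p_v|\le x_e/2$. □

We now construct the upper bound. Fix a cell $Q$ in a region $R$. For $t\ge0$, let $D_Q(t)$ be the union of all regions preceding $R$ and all cells $Q'\neq Q$ of $R$ with $\tau_{Q'}\le t$. Define
$$X_Q(t)=S\cap D_Q(t),\qquad Y_Q(t)=X_Q(t)\cup\big(V\setminus(D_Q(t)\cup Q)\big).$$
As $t$ increases, $X_Q(t)$ grows and $Y_Q(t)$ shrinks. Both are constant for $t\ge1$, and $X_Q(1)\subset Y_Q(1)$.

Order $Q$ by decreasing $p_v$, breaking ties by a fixed rule, so that $L_Q$ is a prefix. Let $Q_{<v}$ denote the predecessors of $v$, and put
$$a_v(t)=f\big(v\mid X_Q(t)\cup Q_{<v}\big),\qquad b_v(t)=-f\big(v\mid Y_Q(t)\cup Q_{<v}\big).$$
By submodularity, both functions are non-increasing and $a_v(1)+b_v(1)\ge0$. Their averages and their *decays* are
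$$\bar a_v=\int_0^1a_v(t)\,dt,\quad \bar b_v=\int_0^1b_v(t)\,dt,\quad A_v=\bar a_v-a_v(1)\ge0,\quad B_v=\bar b_v-b_v(1)\ge0 .$$

An edge $e$ inside $Q$ divides it into a lower side $Q_e^-$ and an upper side $Q_e^+$. Put
$$\varphi_e(t)=f\big(Q_e^-\mid X_Q(t)\big)-f\big(Q_e^-\mid X_Q(1)\cup Q_e^+\big),$$
$$\psi_e(t)=f\big(Q_e^-\mid Y_Q(1)\big)-f\big(Q_e^-\mid Y_Q(t)\cup Q_e^+\big).$$
These functions are non-negative and non-increasing. For $g=f(\cdot\mid C)$, the error term of Fact 1 is $\nu_e=f(Q_e^-\mid C)-f(Q_e^-\mid C\cup Q_e^+)$. Submodularity therefore gives
$$\nu_e\le\varphi_e(t)\ \text{ if }C=X_Q(t),\qquad \nu_e\le\psi_e(t)\ \text{ if }C=Y_Q(t).\tag{3}$$
Let $\mu_e=\int_0^1(\varphi_e+\psi_e)\,dt$ for edges inside cells, and $\mu_e=0$ for deleted edges.

We will repeatedly use the fact that *the functions $a_v,b_v,\varphi_e,\psi_e$ belonging to $Q$ do not depend on $\omega_Q$ or $\tau_Q$*.

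For $(o,y)\in[0,1]^V\times[0,1]^E$, define
$$\begin{aligned}\ell(o,y)=f(S)&+\sum_v\Big[o_v(1-p_v)\big(\bar a_v-\tfrac12A_v\big)+(1-o_v)\,p_v\big(\bar b_v-\tfrac12B_v\big)\Big]\\&+\tfrac32\sum_v(A_v+B_v)\,y(P_v)+\sum_e(2y_e+x_e)\,\mu_e .\end{aligned}$$
This random function is affine, and it is non-decreasing in $y$. All the integrands are step functions with at most $n$ pieces, so $\ell$ can be computed with $\mathrm O(n^2)$ oracle calls.

**Prop. 5:** $\mathbb E\sum_v\big[p_v\bar a_v+(1-p_v)\bar b_v\big]=2\,\mathbb Ef(S)$.

Proof: List the cells region by region, and by increasing time within each region. Starting from $\emptyset$, add the sets $L_Q$ in this order. Starting from $V$, delete the sets $Q\setminus L_Q$ in the same order. Since $L_Q$ is a prefix of $Q$, telescoping gives
$$f(S)-f(\emptyset)=\sum_Q\sum_{v\in L_Q}a_v(\tau_Q),\qquad f(S)-f(V)=\sum_Q\sum_{v\in Q\setminus L_Q}b_v(\tau_Q).$$
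Add the two identities, and average the terms of each cell $Q$ over $\omega_Q$ and $\tau_Q$. □

The next proof transforms $O$ into $S$ gradually, as in [4]. That analysis leaves no slack with which to pay the errors $\mu_e$. We create slack by running deletions and insertions at different speeds.

**Prop. 6:** For every $O\subset V$, $\ \mathbb E\,\ell(1_O,1_{\partial O})\ge f(O)$.

Proof: Start with $H=O$ and convert it into $S$ one region at a time, in the fixed order. Each cell $Q$ makes two moves: it deletes $(O\cap Q)\setminus L_Q$ and it inserts $L_Q\setminus O$. In a region with top vertex $r$, schedule the moves as follows.

- If $r\notin O$, each cell deletes at time $\tau_Q/2$ and inserts at time $\tau_Q$.
- If $r\in O$, each cell inserts at time $\tau_Q/2$ and deletes at time $\tau_Q$.

Ties have probability zero. Fix $Q$, and put $(s,t)=(\tau_Q/2,\,2\tau_Q)$ if $r\notin O$, and $(s,t)=(2\tau_Q,\,\tau_Q/2)$ if $r\in O$.

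Once a cell $Q'$ has inserted, $H\cap Q'\supset L_{Q'}$. Once it has deleted, $H\cap Q'\subset L_{Q'}$. Consequently $H\setminus Q\supset X_Q(s)$ when $Q$ deletes, and $H\setminus Q\subset Y_Q(t)$ when $Q$ inserts.

Suppose that a move changes $H\cap Q$ from $I$ to $I'$. By submodularity, it lowers $f(H)$ by at most $g(I)-g(I')$, where $g=f(\cdot\mid X_Q(s))$ for the deletion and $g=f(\cdot\mid Y_Q(t))$ for the insertion. By Fact 1,
$$g(I)-g(I')\le\gamma(I)-\gamma(I')+\nu(\partial I),$$
with the boundary taken inside $Q$. This boundary lies in $\partial O\cup\partial L_Q$. Using (3) and $s,t\ge\tau_Q/2$, we see that the two moves together lower $f(H)$ by at most
$$\sum_{v\in(O\cap Q)\setminus L_Q}a_v(s)+\sum_{v\in L_Q\setminus O}b_v(t)+\sum_{\substack{e\text{ inside }Q\\ e\in\partial O\cup\partial L_Q}}(\varphi_e+\psi_e)(\tau_Q/2).\tag{4}$$

We average (4) over the independent variables $\omega_Q$ and $\tau_Q$. The function $a_v-a_v(1)$ is non-negative, vanishes beyond 1, and has integral $A_v$. Hence
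$$\int_0^1a_v(2\tau)\,d\tau=\bar a_v-\tfrac12A_v,\qquad \int_0^1a_v(\tau/2)\,d\tau\le a_v(1)+2A_v=\big(\bar a_v-\tfrac12A_v\big)+\tfrac32A_v .$$
The same holds for $b_v$. In (4), a vertex $v$ is evaluated at $2\tau_Q$ unless $O$ separates $v$ from $r$. In that exceptional case $|P_v\cap\partial O|\ge1$. Also, $v\in L_Q$ with probability $p_v$. So the average contribution of $v$ is at most the sum of its terms in $\ell(1_O,1_{\partial O})$.

For an edge $e$ inside $Q$, the average of $(\varphi_e+\psi_e)(\tau_Q/2)$ is at most $2\mu_e$, and $e\in\partial L_Q$ with probability at most $x_e/2$. Its average contribution is thus at most $(2\cdot1_{\partial O}(e)+x_e)\mu_e$.

The total decrease of $f(H)$ is $f(O)-f(S)$. Summing over the cells and taking expectations proves the claim. □

The purpose of step 2 is to make the errors small compared with the decays. Write $\Delta=\mathbb E\sum_v(A_v+B_v)$.

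**Prop. 7:** $\sum_ex_e\,\mathbb E\mu_e\le 8\Delta/K$.

Proof: Condition on the regions, and fix an edge $e$ inside one of them. Condition also on the outcome of step 2 for all other edges. If $e$ is kept, it lies in a cell $Q$. If it is deleted, $Q$ is replaced by the two cells $Q^-=Q_e^-$ and $Q^+=Q_e^+$.

The remaining cells are the same in both outcomes, so we may condition on their variables $\omega$ and $\tau$ as well. This determines the functions $\varphi_e,\psi_e$ and the value $\mu_e^\circ$ that $\mu_e$ takes if $e$ is kept.

Suppose that $e$ is deleted. Telescoping over $Q^-$ gives
$$A(Q^-)=\int_0^1\Big[f\big(Q^-\mid X_{Q^-}(t)\big)-f\big(Q^-\mid X_{Q^-}(1)\big)\Big]dt,$$
$$B(Q^-)=\int_0^1\Big[f\big(Q^-\mid Y_{Q^-}(1)\big)-f\big(Q^-\mid Y_{Q^-}(t)\big)\Big]dt,$$
and both integrands are non-negative.

If $\tau_{Q^+}>t$ and $L_{Q^+}=Q^+$, then $X_{Q^-}(t)=X_Q(t)$ and $X_{Q^-}(1)=X_Q(1)\cup Q^+$. The first integrand then equals $\varphi_e(t)$.

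If $\tau_{Q^+}>t$ and $L_{Q^+}=\emptyset$, then $Y_{Q^-}(t)=Y_Q(t)\cup Q^+$ and $Y_{Q^-}(1)=Y_Q(1)$. The second integrand then equals $\psi_e(t)$.

Since every $p_v$ lies in $[\frac14,\frac34]$, each of these two events has probability at least $(1-t)/4$. So, given that $e$ is deleted, the expectation of $A(Q^-)+B(Q^-)$ is at least
$$\frac14\int_0^1(1-t)(\varphi_e+\psi_e)(t)\,dt\ \ge\ \frac{\mu_e^\circ}{8}.$$
The inequality is Chebyshev's integral inequality for two non-increasing functions.

The edge is deleted with probability $Kx_e$, and $\mu_e\le\mu_e^\circ$ in both outcomes. Therefore
$$\mathbb E\Big[1_{\{e\text{ deleted in step 2}\}}\big(A(Q^-)+B(Q^-)\big)\Big]\ge \frac{Kx_e}{8}\,\mathbb E\mu_e .$$
Distinct deleted edges have distinct cells immediately below them. Summing over $e$ and averaging over the regions completes the proof. □

**Prop. 8:** $\mathbb E\,\ell(z,x)\le2\,\mathbb Ef(S)$.

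Proof: Put $q_v=\frac12(z_v-\frac12)^2$. The definition of $p_v$ gives
$$z_v(1-p_v)=\tfrac12p_v-q_v,\qquad(1-z_v)p_v=\tfrac12(1-p_v)-q_v .$$
Moreover,
$$\big(\bar a_v-\tfrac12A_v\big)+\big(\bar b_v-\tfrac12B_v\big)\ge a_v(1)+b_v(1)\ge0.$$
Hence, at $o=z$, the square bracket in the definition of $\ell$ is at most
$$\tfrac12p_v\big(\bar a_v-\tfrac12A_v\big)+\tfrac12(1-p_v)\big(\bar b_v-\tfrac12B_v\big)\le\tfrac12\big[p_v\bar a_v+(1-p_v)\bar b_v\big]-\tfrac1{16}(A_v+B_v).$$
By Prop. 5, inequality (2) and Prop. 7,
$$\mathbb E\,\ell(z,x)\le2\,\mathbb Ef(S)+\Big(-\frac1{16}+\frac{3}{2K}+\frac{24}{K}\Big)\Delta .$$
The coefficient of $\Delta$ is zero for $K=408$. □

## §4. From the Procedure to a Maximization Algorithm

It remains to choose the input of RT, which we do by gradient ascent on the functions $\ell$. Online learning was earlier combined with the double greedy analysis by Roughgarden and Wang [18] and by Harvey, Liaw and Soma [10]. Marginals confined to $[\frac14,\frac34]$ also occur in [22]. Those works have no cut term.

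Gradient ascent leaves a small additive error. We remove it by enumerating the weight of the heaviest edge in $\partial O$.

**Alg. MT**

Input: A weighted tree on $n$ vertices and a centered submodular function $f$.

Output: A set $Z\subset V$.

Procedure: Perform steps 1–3 for every $W\in\{0\}\cup\{w_e:e\in E\}$.

1) Contract all edges of weight greater than $W$, and restrict $f$ to unions of the contracted classes. In steps 2 and 3, $V$ and $E$ refer to the contracted tree. *(Contracting)*

2) For each $v\in V$, run the algorithm of Fact 2 iii) from $(X,Y)=(\{v\},V)$ and from $(X,Y)=(\emptyset,V\setminus v)$. Record the resulting sets. *(Seeding)*

3) If $W>0$, put $\Gamma=2000n^3W$, $J=(2000n^4)^2$ and $(z,\bar y)=(0,0)$. For $i=1,\dots,J$, do the following. *(Ascending)*

&emsp;a) Run RT on $(z,x)$, where $x_{uv}=\max(\bar y_{uv},|z_u-z_v|)$. Record its output $S_i$ and compute its function $\ell_i$.

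&emsp;b) Update $(z,\bar y)$ as in Fact 3, using the concave function
$$u_i(o,y)=\ell_i(o,y)-2\cdot817\sum_{uv\in E}w_{uv}\max\big(y_{uv},|o_u-o_v|\big).$$

4) Output the recorded set with the largest value of $\theta$.

**Prop. 9:** MT runs in polynomial time, and $\mathbb E\,\theta(Z)\ge\frac12f(O)-818\,\delta(O)$ for every $O\subset V$.

Proof: The bound on the running time is immediate. Fix $O$, and consider the pass in which $W$ is the largest weight in $\partial O$, with $W=0$ if $\partial O$ is empty. Then $O$ survives the contraction and $W\le\delta(O)$. Every set of the contracted instance has cut value at most $nW$.

Let $M\ge0$ be the maximum of $f$ on this instance, attained at $O^*$. Since $f(I)+f(V\setminus I)\ge f(\emptyset)+f(V)=0$, we have $|f|\le M$.

*Case 1: $M\ge2n^2W$.* By submodularity,
$$\sum_{v\in O^*}\big(f(v)-f(\emptyset)\big)+\sum_{v\notin O^*}\big(f(V\setminus v)-f(V)\big)\ \ge\ 2M .$$
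So some starting pair in step 2 satisfies $X\subset O^*\subset Y$ and $f(X)+f(Y)\ge2M/n$. By Fact 2, its output $S$ has
$$\mathbb E\,\theta(S)\ge \frac M2+\frac{M}{2n}-nW\ge\frac12f(O).$$

*Case 2: $M<2n^2W$.* Here $W>0$, so step 3 is performed. We have $|a_v|,|b_v|\le2M$, $\ A_v,B_v\le4M$ and $\mu_e\le8M$. Thus the $o$-coordinates of the supergradients are at most $2M+1634nW$ in absolute value, and the $y$-coordinates are at most $12nM+16M+1634W$. Both bounds are less than $\Gamma$.

Let $\xi_i=(z,\bar y)$ be the point used in round $i$, and condition on the earlier rounds. Since $\ell_i$ is non-decreasing in $y$ and $\bar y\le x$, Props. 4 and 8 give
$$\mathbb E\,u_i(\xi_i)\le2\,\mathbb Ef(S_i)-2\,\mathbb E\,\delta(S_i)=2\,\mathbb E\,\theta(S_i).$$
Prop. 6 gives
$$\mathbb E\,u_i(1_O,1_{\partial O})\ge f(O)-2\cdot817\,\delta(O).$$
The dimension is less than $2n$, so the error in Fact 3 is at most $2n\Gamma/\sqrt J=2W$. Averaging over the rounds, we obtain
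$$\mathbb E\,\theta(Z)\ge\frac1J\sum_i\mathbb E\,\theta(S_i)\ge\frac12f(O)-817\,\delta(O)-W\ge\frac12f(O)-818\,\delta(O).\qquad\square$$

The polynomial in Prop. 9 is large. A much faster method is available if we give up a little of the coefficient $\frac12$.

**Prop. 10:** For $0<\varepsilon\le\frac12$, one can find with $\mathrm O(n)$ oracle calls a set $S$ such that $\mathbb E\,\theta(S)\ge(\frac12-\varepsilon)f(O)-\delta(O)/\varepsilon$ for every $O\subset V$.

Proof: Start with $X=\emptyset$, $Y=V$ and clusters $C_v=\{v\}$. Process children before their parents. At a vertex $v$, compute the numbers $a,b$ of a greedy step on $C_v$. If $v$ has a parent edge $e$ and $\max(a,b)\le2w_e/\varepsilon$, merge $C_v$ into the parent's cluster. Otherwise take the greedy step. At the end, $X=Y=S$.

Track the set $H=X\cup\bigcup\{C_v: v\in O,\ v\text{ unprocessed}\}$, which starts at $O$ and ends at $S$. A merge changes $H$ only if $e\in\partial O$, and it then costs at most $\max(a,b)\le2w_e/\varepsilon$. The quantities $\kappa$ of the greedy steps have expected sum $2\,\mathbb Ef(S)$. So Fact 2 ii) gives
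$$f(O)-\mathbb Ef(S)\le\mathbb Ef(S)+2\delta(O)/\varepsilon .$$

An edge $e$ lies in $\partial S$ only if a greedy step was taken at its lower end. In that case $w_e\le\varepsilon\kappa$ by Fact 2 i). Hence $\mathbb E\,\delta(S)\le2\varepsilon\,\mathbb Ef(S)$, and
$$\mathbb E\,\theta(S)\ge(1-2\varepsilon)\big(\tfrac12f(O)-\delta(O)/\varepsilon\big).\qquad\square$$

## §5. Extension to General Graphs

We use the cut form of Räcke's theorem [17]; see also the exposition in [1].

**Prop. 11 (Räcke):** Given a weighted graph $G$ on $V$, one can compute in polynomial time weighted trees $T_i$ on vertex sets $V_i\supset V$, and probabilities $\lambda_i$, with the following properties. Here $\delta_i$ is the cut function of $T_i$ and $\rho=\mathrm O(\log n)$.

i) $\delta(I\cap V)\le\delta_i(I)$ for every $i$ and every $I\subset V_i$.

ii) For every $O\subset V$ there are sets $O_i\subset V_i$ with $O_i\cap V=O$ and $\sum_i\lambda_i\delta_i(O_i)\le\rho\,\delta(O)$.

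Proof: In [17], each tree has leaf set $V$, and a tree edge has the weight of the cut of $G$ that it induces on the leaves. Tree vertices are mapped to vertices of $G$, fixing the leaves, and tree edges are mapped to paths. The theorem there says that these paths put average load at most $\rho w_e$ on each edge $e$ of $G$.

For i), the tree path between the ends of any edge of $\partial(I\cap V)$ contains a tree edge cut by $I$. For ii), let $O_i$ be the preimage of $O$. Every tree edge cut by $O_i$ is then mapped to a path that crosses $\partial O$.

If $G$ is disconnected, select the trees of all components with one common uniform variable, and join them by edges of weight zero. □

For a forest we may take $\rho=1$. For $K_n$ with unit weights, one star with a new center and edge weights $n-1$ gives $\rho=2$. Indeed,
$$|O|(n-|O|)\le(n-1)\min(|O|,n-|O|)\le2|O|(n-|O|).$$

**Prop. 12 (Main result):** Let $\theta=f-\delta$, where $f$ is any submodular function given by a value oracle, and $\delta$ is the cut function of a given graph with non-negative weights. A randomized polynomial-time algorithm outputs a set $Z$ satisfying (1) with $\beta=818\rho=\mathrm O(\log n)$. One may take $\beta=818$ for forests and $\beta=1636$ for $K_n$.

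Proof: Center $f$. Each function $f_i(I)=f(I\cap V)$ is submodular and centered on $V_i$. Run MT on $(T_i,f_i)$ to obtain $Z_i$, and let $Z$ be the set $Z_i\cap V$ with the largest value of $\theta$. By Props. 9 and 11,
$$\mathbb E\,\theta(Z)\ge\sum_i\lambda_i\,\mathbb E\big[f_i(Z_i)-\delta_i(Z_i)\big]\ge\frac12f(O)-818\sum_i\lambda_i\delta_i(O_i)\ge\frac12f(O)-818\rho\,\delta(O).\qquad\square$$

Using Prop. 10 in place of MT gives, for centered $f$, the bound $(\frac12-\varepsilon)f(O)-\rho\,\delta(O)/\varepsilon$, with linearly many oracle calls per tree.

The main result can also be read as an ordinary approximation guarantee. In the next statement $f$ need not be centered.

**Cor. 13:** Suppose that $\theta(\emptyset)+\theta(V)\ge0$, as holds when $\theta$ or $f$ is non-negative. Let $V^*$ maximize $\theta$. Then $\mathbb E\,\theta(Z)\ge\frac12\theta(V^*)-\beta\,\delta(V^*)$. In particular, $Z$ is $(\frac12-\varepsilon)$-optimal in expectation whenever $\beta\,\delta(V^*)\le\varepsilon\,\theta(V^*)$.

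Proof: Apply (1) with $O=V^*$. We have $f\ge\theta$, with equality at $\emptyset$ and at $V$. □

We next ask how far the two coefficients in (1) can be improved. Feige, Mirrokni and Vondrák [8] proved that, for every fixed $\varepsilon>0$, a $(\frac12+\varepsilon)$-approximation for non-negative submodular maximization needs exponentially many queries. So $\frac12$ cannot be replaced by a larger constant, whatever the value of $\beta$. The coefficient $\beta$ is tied to the sparsest cut problem.

**Prop. 14:** A polynomial-time algorithm satisfying (1) on all weighted graphs yields a randomized polynomial-time $8\beta$-approximation for uniform sparsest cut.

Proof: We may assume that the optimal sparsity $\phi=\min_S\delta(S)/(|S|(n-|S|))$ is positive. Take $f(S)=\lambda|S|(n-|S|)$. If $\lambda\ge4\beta\phi$, then (1) gives $\mathbb E\,\theta(Z)\ge\lambda(n-1)/4$. Since $\theta\le\lambda n^2/4$, we have $\theta(Z)>0$ with probability at least $(n-1)/n^2$. Any such $Z$ has sparsity less than $\lambda$. Now try each power of two in the relevant range as $\lambda$, and repeat each trial polynomially many times. □

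The best approximation factor we know for uniform sparsest cut is $\mathrm O(\sqrt{\log n})$ [2], and a recent preprint [15] shows that every constant factor is NP-hard. Given that result, $\beta$ cannot be constant on general weighted graphs unless $\mathrm{NP}\subset\mathrm{BPP}$.

## §6. Conclusions

We have shown that the decomposition $\theta=f-\delta$ supports a global guarantee in polynomial time, with the optimal coefficient on $f$. This complements the exact method of [5]. The set $Z$ can serve as the initial incumbent of an exact branch and bound search. The search then satisfies (1) after polynomial time and still ends at a global maximizer.

The submodular-supermodular procedure [14] and its successors [7, 11] treat general differences of submodular functions, but in general they guarantee only local optimality. The global guarantees of Feldman and Izsak [9] concern monotone functions and deteriorate with the supermodular degree. The splitting method of Sonthalia, Seigal and Montúfar [19] takes time exponential in a rank parameter. In (1), neither the running time nor the coefficients deteriorate with such a parameter.

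Guarantees with separate coefficients on two summands were developed for a submodular function plus a *linear* one, in [20] for monotone functions and in [3, 16] for non-monotone ones. For a linear budget, [13] obtains ratio $\frac12-\varepsilon$ with violation $\mathrm O(1/\varepsilon)$, a trade-off like that of Prop. 10. These results do not apply to cut functions. Conversely, a linear cost is the cut function of a star whose center is forced out of the solution, and we have not treated forced vertices. For the ratio problem, Jozefiak and Shepherd [12] give an $\mathrm O(\log n)$-approximation for sparsest cut with hypergraph demands.

We have not shown that $\log n$ is the optimal order of $\beta$. By Prop. 14, going below $\sqrt{\log n}$ would improve on [2]. We have also made no attempt to optimize the constant 818 or the running time of MT.
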